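# Relaxed best reply with logarithmic congestion and finitely many types: convergence to equilibrium and the Ma–Trudinger–Wang condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long time behavior of the relaxed *best reply* scheme for Cournot–Nash games with finitely many types of agents, a compact convex set of actions in $\mathbb R^d$ and logarithmic congestion. The costs of the types need not be convex. We ask that their gradients be pairwise distinct and that they satisfy Loeper's property, the geometric form of the Ma–Trudinger–Wang condition. When the interaction is a small, possibly non-potential, perturbation of a symmetric monotone kernel, we prove that the scheme converges exponentially fast to the unique equilibrium. The constants depend neither on the initial strategy nor on the (small) time step. For any symmetric $C^2$ interaction the scheme approaches the set of equilibria. Among twisted costs for which the action set is $c$-convex, Loeper's property is also necessary: without it, a population of at most $d+2$ types can rest forever out of equilibrium.

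Keywords: equilibrium flows; Cournot–Nash equilibria; cross-diffusion; optimal transport

## 1 Introduction

Let $Y\subset\mathbb R^d$, $d\ge1$, be a compact convex set of actions with non-empty interior. A population is divided into $N$ types of masses $\mu_i>0$, with $\sum_i\mu_i=1$. A *strategy* is a family $\gamma=(\rho_1,\dots,\rho_N)$ of nonnegative measures on $Y$ with these masses. We put $\rho=\sum_i\rho_i$ and $\mathbf d(\gamma,\gamma')^2=\sum_i\mathbb W_2(\rho_i,\rho_i')^2$. An agent of type $i$ who plays $y$ pays

$$c_i(y)+\log\rho(y)+U[\rho](y),\qquad U[\rho](y)=\int_Y\phi(y,z)\rho(dz).$$

The costs $c_i$ and the kernel $\phi$ are $C^2$ in a neighborhood of $Y$ and of $Y\times Y$ respectively. The equilibria of this game are the strategies that minimize $\mathcal C(\cdot,\gamma)$ at $\gamma$, where

$$\mathcal C(\gamma,\gamma')=\int_Y\rho\log\rho+\sum_i\int_Y\big(c_i+U[\rho']\big)\,d\rho_i .$$

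The first term is $+\infty$ if $\rho$ has no density. We call *trajectory* any sequence produced by the relaxed best reply scheme

$$\gamma^{k}\in\operatorname*{argmin}_{\gamma}\ \frac{\mathbf d(\gamma,\gamma^{k-1})^2}{2\tau}+\mathcal C(\gamma,\gamma^{k-1}),\qquad k\ge1. \tag{1}$$

It discretizes an equilibrium flow in the sense of Turinici [27], which formally reads

$$\partial_t\rho_i=\nabla\cdot\big(\rho_i\nabla(c_i+\log\rho+U[\rho])\big),\qquad i=1,\dots,N. \tag{2}$$

For small $\tau$ the agents only make local moves, whereas an equilibrium requires each of them to be globally optimal. We ask when local moves are enough.

The answer is the curvature condition that governs the regularity of optimal transport. Suppose that the gradients $\nabla c_i$ are pairwise distinct and that the costs have Loeper's property (assumptions $(\mathbf A_1)$ and $(\mathbf A_2)$ below). Suppose also that $\phi$ is close to a symmetric monotone kernel. Theorem 2 then gives

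$$\sum_i\|\rho_i^k-\rho_i^*\|_{L^1}\le Ce^{-\lambda k\tau}$$

for all initial strategies and all small $\tau$, with the same $C$ and $\lambda>0$. Theorem 1 gives convergence to the set of equilibria for any symmetric kernel. Theorem 3 shows that, in the usual class of twisted costs with $c$-convex action set, Loeper's property is necessary for convergence to hold for every finite population.

### 1.1 Motivation and literature review

Turinici [27] defined equilibrium flows in metric spaces as a way to compute mean field equilibria. For games with several types he proved exponential convergence under a quadratic cost, a convex potential and a small smooth interaction [27, Proposition 1]. He also observed that this Wasserstein approach breaks down when congestion becomes local [27, Remark 9]. The recent theory of Conger, Hoffmann and Savaré [8] likewise rests on convexity and dissipativity in the metric.

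Cournot–Nash games with local congestion were studied by Blanchet and Carlier [6]. In their dynamics [6, Section 5.2], types are optimally rematched to actions at every step. In (1) the population has to sort itself.

With one type, or with a separate noise for each type, convex potential games converge by a logarithmic Sobolev inequality [7, 23]. Without a potential, monotonicity alone does not prevent oscillations in related models [21]. In (2) only the total density diffuses, and no such inequality holds (section 2.1). The literature on (2) deals mainly with existence for two types, in dimension one [14, 20, 25] and recently in any dimension [28], and with non-uniqueness [9]. We know of no earlier result giving convergence to equilibrium from arbitrary data when $d\ge2$ and $N\geq2$. For the related rearrangement flow of [4], exponential convergence is known near the optimal map [22].

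Several ideas used below come from earlier work.

- Otto [24] and Gigli and Otto [11] found that two-phase Wasserstein schemes select entropy solutions.
- The curvature condition is due to Ma, Trudinger and Wang [18, 26]. Its geometric form, and the passage from local to global optimality, come from [17, 15, 26, 12]. Lemma 6 is a variant of these arguments. Kitagawa, Mérigot and Thibert [16] used the condition to analyze a centralized Newton method for semi-discrete transport.
- A planar version of Lemma 5, with constant slopes, appears in [5].
- Lipschitz truncation [1] is used here in the spirit of the rigidity estimate of [10].

The main new ingredients are the compactness Lemma 4, which holds at every length scale, and the error bound (15) deduced from it.

## 2 Theoretical results

Standard tools are recalled in appendix A. Throughout, $0<\tau\le1$ and

$$n=\lceil1/\tau\rceil,\qquad D_k=\mathbf d(\gamma^k,\gamma^{k-1})^2/\tau^2 .$$

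Constants $C,c>0$ never depend on $\tau$, $k$ or the trajectory. In sections 2.1 and 2.2 they depend on $\phi$ only through a bound on $\|\phi\|_{C^2}$.

### 2.1 Basic reminders and motivation

We use two assumptions.

$(\mathbf A_1)$ For $i\ne j$, $\nabla c_i(y)\ne\nabla c_j(y)$ at every $y\in Y$.

$(\mathbf A_2)$ For each $i$ there is a $C^2$ diffeomorphism $q_i$, defined near $Y$, such that $Q_i=q_i(Y)$ is convex and all the functions $(c_i-c_j)\circ q_i^{-1}$ are quasi-convex on $Q_i$.

Both are unchanged if one adds the same function to all the $c_i$.

The set $\mathcal N$ of equilibria is non-empty by the Kakutani–Glicksberg theorem. A strategy $\gamma^*$ belongs to $\mathcal N$ if and only if there are numbers $\lambda_i$ with

$$g_i:=\log\rho^*+U[\rho^*]+c_i-\lambda_i\ge0\ \text{ a.e.},\qquad g_i=0\ \ \rho_i^*\text{-a.e.} \tag{3}$$

Sufficiency follows from convexity, and necessity from the proof of Lemma 2 with the distance term removed. Thus $\log\rho^*+U[\rho^*]=\max_j(\lambda_j-c_j)$, so $\log\rho^*$ is Lipschitz and $c\le\rho^*\le C$. Under $(\mathbf A_1)$ the *cells* $L_i=\{g_i=0\}$ overlap in null sets, and $\rho_i^*=\rho^*1_{L_i}$.

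We measure the error by

$$\mathcal E(\gamma)=\int_Y\mathsf E,\qquad \mathsf E=|\rho-\rho^*|^2+\sum_ig_i\rho_i .$$

From (3),

$$\mathcal C(\gamma,\gamma^*)-\mathcal C(\gamma^*,\gamma^*)=\int\rho\log\frac{\rho}{\rho^*}+\sum_i\int g_i\rho_i . \tag{4}$$

For densities bounded by a given constant $M$, this quantity is comparable to $\mathcal E(\gamma)$.

The usual route to an exponential rate is to bound (4) by the dissipation $\sum_i\int\rho_i|\nabla(c_i+\log\rho+U[\rho])|^2$. This is impossible here. Take $Y=[-1,1]$, $c_1=-y$, $c_2=y$, $\phi=0$ and $\rho$ proportional to $e^{-|y|}$, with type 1 on the left half and type 2 on the right half. The dissipation vanishes, so this is a stationary weak solution of (2), although every agent is on the wrong side. We will need more information about the scheme than its energy balance.

Call a unit vector $\eta$ *$a$-transversal* on a ball $B$ if $|\partial_\eta(c_j-c_l)|\ge a>0$ on $B\cap Y$ for all $j\ne l$. Under $(\mathbf A_1)$, at a given point almost every direction is transversal on a small ball around it.

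**Lemma 1** *Assume $(\mathbf A_1)$ and $\rho\le M$. If $\eta$ is $a$-transversal on $B$, then for almost every line $\ell$ parallel to $\eta$,*

$$\Big(\int_{\ell\cap B\cap Y}|\rho_i-\rho_i^*|\Big)^2\le C_{a,M}\int_{\ell\cap Y}\mathsf E. \tag{5}$$

*In particular $\sum_i\|\rho_i-\rho_i^*\|_{L^1}\le C_M\,\mathcal E(\gamma)^{1/2}$.*

**Proof** We have $|\rho_i-\rho_i^*|\le|\rho-\rho^*|+\sum_{j\ne l}\rho_j1_{L_l}$ a.e. On $L_l$ we have $g_j=|g_j-g_l|$. Along $\ell\cap B\cap Y$ the function $g_j-g_l$ is monotone, with slope at least $a$ in modulus. Hence for every $s>0$,

$$\int_{\ell\cap B\cap Y}\rho_j1_{L_l}\le\frac{2Ms}{a}+\frac1s\int_{\ell\cap Y} g_j\rho_j .$$

Optimizing in $s$ gives (5). The last claim follows by covering $Y$ with finitely many balls. ■

### 2.2 One step of the numerical scheme

Put $V_i^k=c_i+U[\rho^{k-1}]$ and $w_i^k=\nabla(\log\rho^k+V_i^k)$. Let $\pi_i^k(dy,dz)$ be an optimal plan between $\rho_i^k$ and $\rho_i^{k-1}$.

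**Lemma 2** *For any initial strategy and any $k\ge1$:*

1. *The function $\log\rho^k$ is semiconvex and $C/\tau$-Lipschitz. For $\pi_i^k$-a.e. $(y,z)$, the point $y$ minimizes $\log\rho^k+V_i^k+|\cdot-z|^2/2\tau$ over $Y$, and $z=y+\tau w_i^k(y)$.*
2. *$\rho^k\le M\min(k\tau,1)^{-d}$ for a constant $M$. In particular $\rho^k\le M$ for $k\ge n$.*

**Proof of item 1:** Minimizers exist by compactness and lower semicontinuity. Drop the index $k$ and set $\ell_i(y,z)=\log\rho(y)+V_i(y)+|y-z|^2/2\tau$. In terms of the plans, whose second marginals are fixed, (1) is a convex problem. Its directional derivatives are computed by monotone convergence.

Comparing with plans whose first marginals are uniform shows that $\rho>0$ a.e. and $\log\rho\in L^1$. Next, take the part of $\pi_i$ carried by an arbitrary Borel set and spread its first variable uniformly over the trace on $Y$ of a ball. Using countably many balls we get

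$$\ell_i(y,z)\le\psi_i(z):=\operatorname*{ess\,inf}_{Y}\ell_i(\cdot,z)\qquad\pi_i\text{-a.e.}$$

So $\psi_i$ is finite and continuous. For a.e. $y$, the reverse inequality holds for all $z$. As $\rho>0$ a.e., it follows that

$$\log\rho(y)=\max_i\max_{z\in Y}\big[\psi_i(z)-V_i(y)-|y-z|^2/2\tau\big]\quad\text{a.e.}$$

This gives the regularity and the minimality. The first order condition gives $z=y+\tau w_i(y)$.

**Proof of item 2:** Comparing $y$ with the competitor $z$,

$$\log\rho^k(z)-\log\rho^k(y)\ge\tfrac\tau2|w_i^k|^2-C\tau|w_i^k|\ge\tfrac\tau8|\nabla\log\rho^k(y)|^2-C\tau .$$

Using $e^s\ge1+s$ and integrating against the plans, we obtain for $p\ge2$

$$\int(\rho^k)^{p-1}d\rho^{k-1}\ge\int(\rho^k)^p\Big[1+(p-1)\tau\big(\tfrac18|\nabla\log\rho^k|^2-C\big)\Big]. \tag{6}$$

Let $t_k=\min(k\tau,1)$. Let $N_p$ be the maximum of $t_k^{d(1-1/p)}\|\rho^k\|_p$ over a finite range $1\le k\le k_{\max}$, so that $N_1=1$. The Lipschitz bound and the unit mass give $\rho^1\le C\tau^{-d}$. Hence $N_p\le C$ if the maximum is attained at $k=1$.

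If it is attained at some $k\ge2$, then $\|\rho^{k-1}\|_p\le(1+C\tau/t_k)\|\rho^k\|_p$. Hölder's inequality in (6) yields

$$\int|\nabla(\rho^k)^{p/2}|^2\le Cp^2t_k^{-1}\int(\rho^k)^p .$$

By Nash's inequality, $\|\rho^k\|_p\le(Cp^dt_k^{-d})^{1/p}\|\rho^k\|_{p/2}$. In both cases $N_p\le\max\{C,(Cp^d)^{1/p}N_{p/2}\}$. Iterating over $p=2,4,8,\dots$ proves the claim. ■

From now on $M$ is the constant of Lemma 2, and we only consider steps with $\rho^{k-1},\rho^k\le M$. Let $e^k$ be the density of the sum of the two marginals of $\tau^{-2}|y-z|^2\sum_i\pi_i^k$. Then

$$\int e^k=2D_k,\qquad \sum_i\rho_i^k|w_i^k|^2\le e^k,\qquad\Big|\nabla\rho^k+\sum_i\rho_i^k\nabla V_i^k\Big|^2\le Me^k. \tag{7}$$

Let $S^k=\sum_i\rho_i^k\log\rho_i^k$, which is a bounded function.

We shall zoom by writing $y=y_0+r\xi$ with $0<r\le1$. All functions of $y$, including $P^k:=\nabla_y\rho^k$, are then read as functions of $\xi$ without changing their values. In the next two lemmas, integrals and derivatives of test functions are taken in $\xi$.

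**Lemma 3** *Let $K$ be a compact subset of the interior of $(Y-y_0)/r$, and put $\epsilon_k=(\int_Ke^k)^{1/2}$. For every continuous $\zeta\in W^{1,4}(\mathbb R^d)$ supported in $K$,*

$$\Big|\int\zeta\,(\rho_i^k-\rho_i^{k-1})\Big|\le C\,\frac\tau r\,\epsilon_k\|\nabla\zeta\|_2 . \tag{8}$$

*If moreover $\zeta\ge0$, then*

$$\int P^k\cdot\nabla\zeta\le\frac r\tau\int\zeta\,(S^{k-1}-S^k)+C_K\,\epsilon_k\|\nabla\zeta\|_4+C\int\zeta . \tag{9}$$

*The constants do not depend on $y_0$ or $r$.*

**Proof** Let $\pi_i(d\xi,d\xi')$ be the zoomed plan. Its marginals have densities at most $M$. On $A=\{\xi\in K\}\cup\{\xi'\in K\}$ we have

$$\int_A|\xi-\xi'|^2d\pi_i\le(\tau\epsilon_k/r)^2,\qquad\pi_i(A)\le2M|K|.$$

The difference $\zeta(\xi)-\zeta(\xi')$ vanishes outside $A$. So (8) follows from (24), the Cauchy–Schwarz inequality and the maximal theorem.

The map $T_i=\mathrm{id}+\tau w_i^k$ agrees $\rho_i^k$-a.e. with the Brenier map from $\rho_i^k$ to $\rho_i^{k-1}$, and so do their approximate differentials. Therefore $I+\tau\nabla w_i^k$ is symmetric and nonnegative $\rho_i^k$-a.e., and the Jacobian equation gives

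$$\log\rho_i^k-\log\rho_i^{k-1}\circ T_i=\log\det(I+\tau\nabla w_i^k)\le\tau\Delta_{ac}\log\rho^k+C\tau .$$

Multiply by $\zeta\rho_i^k$, sum over $i$ and integrate. Since $\rho^k$ is semiconvex, $\rho^k\Delta_{ac}\log\rho^k\le\Delta_{ac}\rho^k\le\Delta\rho^k$ as measures. In the zoomed variables we get

$$\int\zeta(S^k-S^{k-1})\le-\frac\tau r\int P^k\cdot\nabla\zeta+C\tau\int\zeta+\sum_i\int_A\big(\zeta(\xi)-\zeta(\xi')\big)\log\rho_i^{k-1}(\xi')\,d\pi_i .$$

When $\xi'\notin K$, the difference in the last integrand is nonnegative and the logarithm is bounded above. So this integrand is at most

$$|\zeta(\xi)-\zeta(\xi')|\,\big(C+1_K(\xi')|\log\rho_i^{k-1}(\xi')|\big).$$

The second factor is bounded in $L^4(A,\pi_i)$, because $s|\log s|^4$ is bounded on $[0,M]$. Inequality (24) and Hölder's inequality with exponents $2,4,4$ give (9). ■

### 2.3 Convergence to equilibrium: general situation

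**Definition 1** *A slow sequence consists of kernels $\phi_\nu\to\bar\phi$ in $C^2$, time steps $\tau_\nu\le1$ and pieces of corresponding trajectories $(\gamma_\nu^k)_{0\le k\le2n}$, with densities at most $M$, such that $\tau\sum_{k=1}^{2n}D_k\to0$ as $\nu\to\infty$.*

We usually omit the index $\nu$. The lengths of these pieces tend to zero. After extraction we may therefore assume that $\max_k\mathbf d(\gamma^k,\bar\gamma)\to0$ for some strategy $\bar\gamma$. Then $V_i^k$ converges in $C^1$, uniformly in $k$, to $\bar V_i=c_i+\bar U$, where $\bar U=\int\bar\phi(\cdot,z)\bar\rho(dz)$.

The individual densities have no spatial regularity and could form finer and finer layers. The next lemma rules this out.

**Lemma 4** *Consider a slow sequence, indices $k=k_\nu\in\{1,\dots,n\}$ and zooms $y=y_\nu+r\xi$ of one of the following two kinds:*

- *$y_\nu=0$ and $r=1$; then put $F_i=\nabla\bar V_i$;*
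- *$y_\nu\to y_\infty\in Y$ and $r=r_\nu\to0$; then put $F_i\equiv\nabla\bar V_i(y_\infty)$.*

*Let $O$ be an open set whose compact subsets eventually lie in the interior of $(Y-y_\nu)/r$. Let $m=\lceil r/\tau\rceil$, and denote by $\langle\cdot\rangle$ the mean over $l=k,\dots,k+m-1$. Assume $\langle\int_Ke^l\rangle\to0$ for every compact $K\subset O$.*

*Let $\sigma_i$ be weak-$*$ limits in $O$ of the zoomed $\rho_i^k$, along a common subsequence. Put $\sigma=\sum_i\sigma_i$ and $b=\sum_i\sigma_iF_i$. Then*

$$\nabla\cdot b\le C\ \text{ in }O,\qquad b=\sigma F_i\ \text{ a.e. on }\{\sigma_i>0\}. \tag{10}$$

**Proof** We have $r/(m\tau)\le1$, and $m\tau/r\le2$ if $m\ge2$. By (8), $\rho_i^l\rightharpoonup\sigma_i$ uniformly in $l$. Put $b^l=\sum_i\rho_i^lF_i$. By (7),

$$P^l=-b^l+j^l,\qquad\big\langle\|j^l\|^2_{L^2(K)}\big\rangle\to0\quad\text{for every compact }K\subset O. \tag{11}$$

Average (9) over $l$ with a fixed $\zeta$. The entropy terms telescope and $S^l$ is bounded. In the limit $-\int b\cdot\nabla\zeta\le C\int\zeta$, which is the first claim.

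We now prove that $b^l$ converges strongly, by using in (9) a test function built from its high frequencies. Fix $0\le\chi\in C_c^\infty(O)$ and $0<s<1$, and set

$$B^l=\chi b^l,\qquad H=1-\exp(s^2\Delta),\qquad\theta^l=\int_0^{s^2}\nabla\cdot\exp(t\Delta)B^l\,dt .$$

The function $\theta^l$ is continuous and $|\theta^l|\le C_0s$. Its gradient is $-\mathbb QHB^l$, where $\mathbb Q$ is the projection onto gradients. So

$$\zeta^l=\chi\,(C_0s+\theta^l)$$

is nonnegative, of size $O(s)$, and bounded in $W^{1,4}$ uniformly in $s$.

Use $\zeta^l$ in (9), average over $l$ and sum by parts. The two end terms are $O(s)$. The other entropy terms are

$$\frac r{m\tau}\sum_{l>k}\int(\theta^l-\theta^{l-1})\,\chi S^{l-1}=\frac r{m\tau}\sum_{l>k}\sum_i\int(\rho_i^l-\rho_i^{l-1})\,\chi F_i\cdot\Gamma^l,$$

where $\Gamma^l=-\int_0^{s^2}\nabla\exp(t\Delta)(\chi S^{l-1})\,dt$ is continuous and bounded in $W^{1,4}$. By (8) this sum is at most $C\langle\epsilon_l\rangle$, which tends to zero. Hence $\langle\int P^l\cdot\nabla\zeta^l\rangle\le Cs+o(1)$. With (11) this reads

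$$\Big\langle\int B^l\cdot\mathbb QHB^l\Big\rangle\le Cs+o(1). \tag{12}$$

Since $P^l$ is a gradient, $\operatorname{curl}B^l=\nabla\chi\wedge(b^l-j^l)+\operatorname{curl}(\chi j^l)$. The symbol of $H$ at frequency $\omega$ lies between $0$ and $\min(1,s^2|\omega|^2)$. Plancherel's theorem then gives

$$\Big\langle\int B^l\cdot(1-\mathbb Q)HB^l\Big\rangle\le Cs^2+o(1).$$

Adding this to (12) and using $H^2\le H$, we find $\langle\|HB^l\|_2^2\rangle\le Cs+o(1)$. On the other hand $(1-H)B^l\to(1-H)(\chi b)$ in $L^2$, uniformly in $l$. Letting $s\to0$, we conclude that $\langle\|B^l-\chi b\|_2^2\rangle\to0$.

The total densities converge to $\sigma$ in the same averaged $L^2_{loc}$ sense, because $\nabla_\xi\rho^l=rP^l$ is bounded in that sense. Finally (7) and (11) give $\langle\int_K\rho_i^l|b^l-\rho^lF_i|^2\rangle\to0$. Passing to the limit, $\sigma_i|b-\sigma F_i|^2=0$ a.e. ■

The next two lemmas are static.

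**Lemma 5** *Let $O$ be open, and let $f_1,\dots,f_N\in C^2(O)$ have pairwise distinct gradients at every point. Let $u$ be Lipschitz, with $\Delta u\ge-C$ and $\nabla u=\sum_j1_{A_j}\nabla f_j$ for a measurable partition $(A_j)$ of $O$. Then $D^2u\ge\sum_j1_{A_j}D^2f_j$ as matrix valued measures.*

**Proof** The distribution $\Delta u$ is a Radon measure. For small $z$ put $\psi=u(\cdot+z)-u$, so that $|\psi|\le C|z|$. For $0\le\chi\in C_c^\infty(O)$,

$$\int\chi|\nabla\psi|^2=-\int\chi\psi\,d(\Delta\psi)-\int\psi\,\nabla\chi\cdot\nabla\psi\le C_\chi|z| .$$

On the support of $\chi$, we have $|\nabla\psi(y)|\ge c$ when $y$ and $y+z$ lie in different sets of the partition. Thus $\int\chi\,|1_{A_j}(\cdot+z)-1_{A_j}|\le C_\chi|z|$, and each $A_j$ has locally finite perimeter.

It follows that $D^2u$ equals $\sum_j1_{A_j}D^2f_j$ plus a jump part. The density of the jump part is symmetric and of rank one, so it has the form $\alpha\,\mathbf n\otimes\mathbf n$. Its trace is the density of the singular part of $\Delta u$. Hence $\alpha\ge0$. ■

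**Lemma 6** *Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. Let $u$ be as in Lemma 5, with $O=\operatorname{int}Y$ and $f_j=-c_j$. Put $h=(u+c_i)\circ q_i^{-1}$. If $p_0,p_1\in Q_i$ and $h(p_1)<h(p_0)$, then*

$$h(p_0+t(p_1-p_0))\le h(p_0)-c\,t\,\big(h(p_0)-h(p_1)\big),\qquad0\le t\le1. \tag{13}$$

*In particular almost every point of $A_i$ minimizes $u+c_i$ over $Y$.*

**Proof** For $j\ne i$ the function $G_j=(c_i-c_j)\circ q_i^{-1}$ is quasi-convex and has no critical point. Its Hessian is nonnegative on the hyperplane orthogonal to its gradient. Consequently $\partial^2_{\eta\eta}G_j\ge-C|\partial_\eta G_j|$ for all unit vectors $\eta$. This also holds for $G_i=0$.

By Lemma 5, $h$ is semiconvex. Almost everywhere on $q_i(A_j)$, its gradient and its pointwise Hessian are those of $G_j$. So for almost every pair $(p_0,p_1)$, the function $\varphi(t)=h(p_0+t(p_1-p_0))$ satisfies $\varphi''\ge-C_1|\varphi'|$ as measures.

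Let $\psi=\max(-\varphi',0)$. Then $e^{-C_1t}\psi$ is nonincreasing, so $\varphi$ decreases up to some time $t^*$ and is nondecreasing afterwards. For $t\le t^*$,

$$\varphi(0)-\varphi(t)=\int_0^t\psi\ge te^{-C_1}\int_0^1\psi\ge te^{-C_1}\big(\varphi(0)-\varphi(1)\big).$$

For $t\ge t^*$ we have $\varphi(t)\le\varphi(1)$. This proves (13) for almost every pair, and then for all pairs by continuity. The last claim follows because $\nabla h=0$ a.e. on $q_i(A_i)$. ■

**Proposition 1** *Under $(\mathbf A_1)$ and $(\mathbf A_2)$, the limit $\bar\gamma$ of a slow sequence is an equilibrium for the kernel $\bar\phi$. Moreover (13) holds for $\bar u=\log\bar\rho+\bar U$.*

**Proof** Apply Lemma 4 with $r=1$, $k=1$ and $O=\operatorname{int}Y$. By (11), $\nabla\bar\rho=-b$. So $|\nabla\bar\rho|\le C\bar\rho$, which makes $\bar\rho$ positive and $\bar u$ Lipschitz. By (10), $\Delta\bar u\ge-C$ and $\nabla\bar u=-\nabla c_i$ a.e. on $A_i=\{\bar\rho_i>0\}$. By $(\mathbf A_1)$ these sets form a partition up to null sets. Lemma 6 now gives (3). ■

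**Theorem 1** *Assume $(\mathbf A_1)$ and $(\mathbf A_2)$, and let $\phi$ be any $C^2$ kernel.*

1. *For each $\varepsilon>0$ there is $\delta>0$ such that, for all $\tau\le1$, all trajectories and all $k\ge n$,*
$$\tau\sum_{l=k+1}^{k+2n}D_l\le\delta\quad\Longrightarrow\quad\mathbf d(\gamma^k,\mathcal N)\le\varepsilon .$$
2. *If $\phi$ is symmetric, there are $\bar\tau>0$ and, for each $\varepsilon>0$, a time $T_\varepsilon<\infty$ such that every trajectory with $\tau\le\bar\tau$ satisfies*
$$\tau\cdot\#\{k:\mathbf d(\gamma^k,\mathcal N)>\varepsilon\}\le T_\varepsilon .$$

**Proof of item 1:** Counterexamples with $\delta\to0$ would form a slow sequence, by Lemma 2. This contradicts Proposition 1.

**Proof of item 2:** Write $\phi(\alpha,\beta)=\iint\phi(y,z)\alpha(dy)\beta(dz)$ and $\alpha_k=\rho^k-\rho^{k-1}$. The definition of the scheme and the bound on the mixed derivatives of $\phi$ give, for $k>n$,

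$$\mathcal C(\gamma^k,\gamma^{k-1})-\mathcal C(\gamma^{k-1},\gamma^{k-1})\le-\tfrac\tau2D_k,\qquad|\phi(\alpha_k,\alpha_k)|\le C\tau^2D_k. \tag{14}$$

Hence the potential $\mathcal C(\gamma,\gamma)-\frac12\phi(\rho,\rho)$ decreases by at least $\tau D_k/4$ at step $k$ when $\tau$ is small. It is bounded below, and it is at most $C$ at step $n$. So $\tau\sum_{k>n}D_k\le C$. The smallness condition in item 1 can therefore fail for at most $2nC/\delta$ indices $k\ge n$. ■

### 2.4 Convergence to equilibrium: monotone case

A kernel is *monotone*, in the sense of Lasry and Lions, if $\phi(\alpha,\alpha)\ge0$ for every signed measure $\alpha$ of mass zero.

**Theorem 2** *Assume $(\mathbf A_1)$ and $(\mathbf A_2)$, and let $\phi_0$ be a monotone $C^2$ kernel. There are $\varepsilon_0,\bar\tau,\lambda,C>0$ such that the following holds whenever $\|\phi-\phi_0\|_{C^2}\le\varepsilon_0$.*

1. *The equilibrium $\gamma^*$ is unique. For all $\tau\le1$, all trajectories and all $k\ge n$,*
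$$\sum_{l=k+1}^{k+n}\mathcal E(\gamma^l)\le C\sum_{l=k+1}^{k+2n}D_l. \tag{15}$$
2. *If $\phi_0$ is also symmetric, then for all $\tau\le\bar\tau$, all initial strategies and all $k\ge1$,*
$$\sum_i\|\rho_i^k-\rho_i^*\|_{L^1(Y)}\le Ce^{-\lambda k\tau}. \tag{16}$$

**Proof of item 1:** We prove (15) for an arbitrary equilibrium $\gamma^*$. Uniqueness then follows from Lemma 1, because any other equilibrium is a constant trajectory.

Suppose the claim is false. For each $\nu$ we find a kernel within $1/\nu$ of $\phi_0$, an equilibrium $\gamma^*$ for that kernel, and a renumbered piece of trajectory such that

$$\sum_{k=1}^n\mathcal E(\gamma^k)>\nu\sum_{k=1}^{2n}D_k. \tag{17}$$

Since $\mathcal E$ is bounded, this is a slow sequence. By Proposition 1 its limit $\bar\gamma$ is an equilibrium for $\phi_0$. Let $\bar u$, $\bar g_i$ and $\bar L_i$ be the associated objects. By $(\mathbf A_2)$ the set $q_i(\bar L_i)$ is convex. It has positive measure, hence non-empty interior.

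**Step 1: good points.** Extend $e^k(y)$ by zero for $y\notin Y$ and for $k\notin\{1,\dots,2n\}$. Let $\mathsf M$ be the maximal operator in $y$. Let $\mathbf M$ be the maximal operator on $\mathbb Z\times\mathbb R^d$ for the metric $\max(\tau|k-k'|,|y-y'|)$. For small $\kappa>0$ put

$$G^k=\{y\in Y:\ \mathsf Me^k(y)\le\kappa,\ \ \mathbf Me(k,y)\le\kappa\}.$$

The weak type inequalities give $\sum_{k\le n}|Y\setminus G^k|\le C\kappa^{-1}\sum_{k\le2n}D_k$. To contradict (17) it is therefore enough to prove, for one small $\kappa$ and all large $\nu$, that

$$\mathcal E(\gamma^k)\le C\big(D_k+|Y\setminus G^k|\big),\qquad1\le k\le n. \tag{18}$$

This is clear if $G^k$ is empty. Otherwise $D_k\le C\kappa$. We fix such a $k$ and drop it from the notation. All statements below hold for $\kappa$ small and $\nu$ large, uniformly in $k$.

By (7), $|\nabla\rho|\le C(1+\sqrt e)$. By (24), $\rho$ is then $C$-Lipschitz on $G_0=\{y\in Y:\mathsf Me(y)\le1\}$, a set which contains $G$. Let $\tilde\rho$ be a $C$-Lipschitz extension of $\rho|_{G_0}$ with values in $[0,M]$. We have

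$$|Y\cap B_r(y)\setminus G_0|\le C\kappa r^d\qquad\text{for }y\in G,\ r>0. \tag{19}$$

Indeed, at points of $B_r(y)$ the averages of $e$ over balls of radius at least $r$ are at most $2^d\kappa<1$. So (19) follows from the weak type inequality for $e1_{B_{2r}(y)}$.

By (19), the Lipschitz bound and the weak convergence of $\rho$, the function $\tilde\rho$ is as close to $\bar\rho$ as we wish in the uniform norm. Therefore

$$v=\log\tilde\rho+U[\rho^{k-1}]$$

is $C$-Lipschitz and as close to $\bar u$ as we wish. Put $h_i=v+c_i$.

After removing a null set from $G$, we may assume that $G$ is Borel and that at each of its points $v$ is differentiable, $\nabla h_i=w_i$, $e\le\kappa$ and the inequalities in (7) hold. The *label* of $y\in G$ is the first index $j$ that maximizes $\rho_j(y)$. Define $\omega=\sqrt e$ on $G$ and $\omega=1$ on $Y\setminus G$. Since $\rho\ge c$ on $G$, (7) and $(\mathbf A_1)$ give

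$$|\nabla h_j|\le C\omega\ \text{ at points with label }j,\qquad\rho_j\le C\omega^2\ \text{ at all other points of }Y. \tag{20}$$

**Step 2: almost convexity at every scale.** We claim that for each $\epsilon>0$ there is $r_0>0$ with the following property. For $y\in G$ and $r\le r_0$, the function $v$ is within $\epsilon r$, on $Y\cap\overline{B_r(y)}$, of a maximum of affine functions whose slopes are among the $-\nabla c_j(y)$.

If not, there are $\nu\to\infty$, $\kappa\to0$, $r\to0$ and good points $y_\nu\to y_\infty$ at which this fails. After extraction, the convex sets $\overline{B_1}\cap(Y-y_\nu)/r$ converge to a convex set with non-empty interior $O$. The Lipschitz functions $(v(y_\nu+r\xi)-v(y_\nu))/r$, suitably extended, converge uniformly to some $v_\infty$.

The bound on $\mathbf Me$ allows us to apply Lemma 4. By (19), $\sigma$ is the positive constant $\bar\rho(y_\infty)$. By (19), (7) and the bound on $\mathsf Me$,

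$$\nabla v_\infty=-b/\sigma+\nabla\bar U(y_\infty).$$

So (10) says that $\Delta v_\infty\ge-C$ and that $\nabla v_\infty$ takes its values among the $-\nabla c_j(y_\infty)$. By Lemma 5, $v_\infty$ is convex on $O$. It is therefore a maximum of affine functions with these slopes, which is a contradiction.

**Step 3: labels are ordered along transversal lines.** Let $\eta$ be $a$-transversal on a ball $B$. Take $\epsilon=a/10$, and let $r_0=r_0(a)$ be given by Step 2. We claim that if $y\in G\cap B$ has label $j$, then

$$h_j(y\pm t\eta)\ge h_j(y)-4\epsilon t\qquad\text{whenever }0<t\le r_0\text{ and }y\pm t\eta\in Y. \tag{21}$$

Let $\varphi(t)=h_j(y\pm t\eta)-h_j(y)$. By (20), $|\varphi'(0)|\le C\sqrt\kappa<\epsilon$, so (21) holds for small $t$. It remains to pass from $t/2$ to $t$.

On $[0,t]$ the function $\varphi$ is within $\epsilon t$ of a convex piecewise affine function $R$ whose slopes are either $0$ or at least $a$ in modulus. If (21) holds at $t/2$, then

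$$R(t/2)-R(0)\ge-4\epsilon t>-at/2 .$$

So $R$ has a nonnegative slope somewhere before $t/2$, and $R(t)\ge R(t/2)$. Thus $\varphi(t)\ge\varphi(t/2)-2\epsilon t\ge-4\epsilon t$, which proves (21).

Now let $y$ and $y'=y+t\eta$ lie in $G\cap B$, with $0<t\le r_0$ and labels $j$ and $l$. Adding (21) at both points gives

$$(c_j-c_l)(y')-(c_j-c_l)(y)\ge-8\epsilon t>-at .$$

By transversality, $\partial_\eta(c_j-c_l)\ge0$ on $B\cap Y$. Combining this with (20), we obtain, almost everywhere on the line and within distance $r_0$ in $B\cap Y$:

$$\partial_\eta h_i\ge-C\omega\ \text{ after a point with label }i,\qquad\partial_\eta h_i\le C\omega\ \text{ before such a point.} \tag{22}$$

At points outside $G$ these inequalities only express the Lipschitz bound.

**Step 4: labels stay near their cells.** Fix $i$ and $y_0\in Y$. Choose $p_1\ne q_i(y_0)$ in the interior of $q_i(\bar L_i)$ so that the unit vector $\eta$ in the direction of $Dq_i(y_0)^{-1}(p_1-q_i(y_0))$ is $a$-transversal on a ball $B$ around $y_0$, for some $a>0$. For small $t>0$, convexity shows that $y_0+t\eta$ lies in the interior of $Y$. If $y_0\in\bar L_i$, it lies in the interior of $\bar L_i$.

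Suppose $y_0\notin\bar L_i$. By (13), after decreasing $a$ we have $\bar g_i(y_0+r\eta)\le\bar g_i(y_0)-ar$ for all small $r$. Fix such an $r\le r_0(a)$. As $v$ is close to $\bar u$, we get $h_i(y+r\eta)\le h_i(y)-ar/2$ for all $y\in Y$ in a fixed neighborhood of $y_0$. By (21), none of these points has label $i$.

By compactness, *a given compact set disjoint from $\bar L_i$ contains no point with label $i$*.

**Step 5: bounds on $h_i$.** Now let $y_0\in\bar L_i$, with $\eta$, $a$ and $B$ as above. Choose $r\le r_0(a)$ and a small neighborhood $W$ of $y_0$ in $Y$ such that, for $y\in W$:

- the segment $y+[0,r]\eta$ lies in $B\cap Y$;
- its second half lies in a fixed compact subset of the interior of $\bar L_i$.

Cover $\bar L_i$ by finitely many such sets $W$. Take a compact set $K_i\subset\operatorname{int}\bar L_i$ that contains all these second halves, with $q_i(K_i)$ convex and of non-empty interior.

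By $(\mathbf A_1)$, the function $\bar g_j-\bar g_i$ has no interior minimum for $j\neq i$. So $K_i$ meets no other cell, and by Step 4 all points of $G\cap K_i$ have label $i$. Let $m_i$ be the mean of $h_i$ over $K_i$. Then $h_i-m_i$ is uniformly close to $\bar g_i$. By (20) and Poincaré's inequality,

$$\|h_i-m_i\|_{L^2(K_i)}\le C\|\omega\|_2 .$$

For $y\in W$, let $\Omega(y)$ be the integral of $\omega+1_{K_i}|h_i-m_i|$ over $Y\cap(y+\mathbb R\eta)$. We claim that

$$h_i(y)-m_i\ge-C\Omega(y)\ \text{ for all }y\in W,\qquad h_i(y)-m_i\le C\Omega(y)\ \text{ if }y\in W\text{ has label }i. \tag{23}$$

For the second bound, integrate the first inequality of (22) from $y$ to $y+t\eta$ and average over $t\in[r/2,r]$.

For the first bound, suppose that $y+[3r/4,r]\eta$ contains a point of $G$. That point has label $i$. We integrate the second inequality of (22) and average over $t\in[r/2,3r/4]$. If there is no such point, then $\Omega(y)\ge r/4$ and the bound is trivial.

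**Step 6: conclusion.** We estimate

$$\mathcal R=\sum_i\int_Yh_i\,(\rho_i-\rho_i^*)=\sum_i\int_Y(h_i-m_i)(\rho_i-\rho_i^*)$$

from both sides. On each set $W$, (20) and (23) give

$$(h_i-m_i)(\rho_i-\rho_i^*)\le C\Omega\,|\rho_i-\rho_i^*|+C\omega^2 .$$

Outside these sets $h_i-m_i>0$, and no point has label $i$ by Step 4. So the same product is at most $C\omega^2$ there. The function $\Omega$ is constant along lines parallel to $\eta$. Lemma 1 and the Cauchy–Schwarz inequality therefore yield

$$\mathcal R\le C\|\omega\|_2\,\mathcal E(\gamma)^{1/2}+C\|\omega\|_2^2 .$$

On the other hand, condition (3) for $\gamma^*$ gives

$$\mathcal R=\int(\rho-\rho^*)\log\frac{\tilde\rho}{\rho^*}+\sum_i\int g_i\rho_i+\phi(\rho-\rho^*,\rho-\rho^*)+\phi(\rho-\rho^*,\rho^{k-1}-\rho).$$

The first term is at least $c\|\rho-\rho^*\|_2^2-C|Y\setminus G|$. The third is at least $-C\nu^{-1}\|\rho-\rho^*\|_2^2$, because $\phi_0$ is monotone. The last is at least $-C\sqrt{D_k}\,\|\rho-\rho^*\|_2$. Since $\|\omega\|_2^2\le2D_k+|Y\setminus G|$, Young's inequality gives (18).

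**Proof of item 2:** For $k\ge n$ put $\beta_k=\rho^k-\rho^*$ and

$$\mathcal L_k=\mathcal C(\gamma^k,\gamma^*)-\mathcal C(\gamma^*,\gamma^*)+\tfrac12\phi_0(\beta_k,\beta_k).$$

By (4) and monotonicity, $\mathcal L_k$ is comparable to $\mathcal E(\gamma^k)$. The symmetry of $\phi_0$ and (14) give

$$\mathcal L_k-\mathcal L_{k-1}\le-\tfrac\tau2D_k+\tfrac12\phi_0(\alpha_k,\alpha_k)-(\phi-\phi_0)(\alpha_k,\beta_{k-1}).$$

The last term is at most $C\varepsilon_0\tau\sqrt{D_k\mathcal L_{k-1}}$. So for $\tau\le\bar\tau$,

$$\mathcal L_k\le(1+C\varepsilon_0^2\tau)\,\mathcal L_{k-1}-\tfrac\tau4D_k .$$

Fix $k\ge n$ and let $z_l=(1+C\varepsilon_0^2\tau)^{-l}\mathcal L_{k+l}$. This sequence is nonincreasing. Using $1\le n\tau\le2$ and (15), we get

$$z_{2n}\le\tau\sum_{l=1}^nz_l\le C\tau\sum_{l=1}^{2n}D_{k+l}\le C_2\,(z_0-z_{2n}).$$

The constant $C_2$ remains valid when $\varepsilon_0$ is decreased. Hence

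$$\mathcal L_{k+2n}\le e^{4C\varepsilon_0^2}\,\frac{C_2}{1+C_2}\,\mathcal L_k ,$$

and the factor is less than one for small $\varepsilon_0$. Since $\mathcal L_k\le C$ for all $k\ge n$, it decays exponentially in $k\tau$. Lemma 1 gives (16) for $k\ge n$. For $k<n$ the left side of (16) is at most $2$. ■

**Remark 1** *Suppose $\rho^0$ has finite entropy. The definition of the scheme gives $\frac\tau4D_k\le\int\rho^{k-1}\log\rho^{k-1}-\int\rho^k\log\rho^k+C\tau$. The piecewise constant interpolations therefore have limit curves as $\tau\to0$ [3, Proposition 3.3.1]. Under the assumptions of item 2, every limit curve satisfies $\sum_i\|\rho_i(t)-\rho_i^*\|_{L^1}\le Ce^{-\lambda t}$, by lower semicontinuity.*

*We do not claim that these curves solve (2), or that they satisfy the EDI formulation of [27]. The constants come from compactness arguments and are not explicit.*

### 2.5 Necessity of the curvature condition

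Let the types be distinct points $x_i$ of an open set $X\subset\mathbb R^d$. Let $c_i=c(x_i,\cdot)$, where $c$ is $C^3$ near $X\times Y$. We make the usual structural assumption of optimal transport.

$(\mathbf A_3)$ For each $y\in Y$, the map $x\mapsto\nabla_yc(x,y)$ is injective on $X$. For each $x\in X$, the map $q_x=-\nabla_xc(x,\cdot)$ is a diffeomorphism near $Y$, and $q_x(Y)$ is convex.

The cost has *Loeper's property* if $(c(x,\cdot)-c(x',\cdot))\circ q_x^{-1}$ is quasi-convex on $q_x(Y)$ for all $x,x'\in X$.

Suppose in addition that $c$ is $C^4$ and that the sets $\nabla_yc(X,y)$ are convex. Then Loeper's property is equivalent to the weak Ma–Trudinger–Wang condition [17, 15]:

$$\frac{d^2}{dt^2}\Big|_{t=0}\Big(-D^2_{xx}c\big(x,q_x^{-1}(p+t\eta)\big)\,\xi\cdot\xi\Big)\ge0\qquad\text{whenever }\xi\perp\eta .$$

This equivalence is not used in the proof below.

**Theorem 3** *Assume $(\mathbf A_3)$, and let $\phi$ be a symmetric monotone $C^2$ kernel.*

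1. *If $c$ has Loeper's property, then (16) holds for every finite population in $X$, with $C$, $\lambda$ and $\bar\tau$ depending on the population.*
2. *If it does not, there are a population with at most $d+2$ types and a strategy $\gamma^0\notin\mathcal N$, with positive Lipschitz total density, such that for all small $\tau$ the only trajectory starting from $\gamma^0$ is constant.*

**Proof of item 1:** Assumptions $(\mathbf A_1)$ and $(\mathbf A_2)$ hold with $q_i=q_{x_i}$, so Theorem 2 applies.

**Proof of item 2:** We split the cell of one type into two pieces with different costs. By hypothesis there are $x,x'$ for which $g=(c(x,\cdot)-c(x',\cdot))\circ q_x^{-1}$ is not quasi-convex on $Q=q_x(Y)$. So there are a segment $[p_0,p_1]\subset Q$, a point $p_*$ inside it and a level $\ell$ with

$$\max(g(p_0),g(p_1))<\ell<g(p_*).$$

Necessarily $d\ge2$, since $g$ is monotone when $d=1$.

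Let $\Pi$ be the hyperplane through $p_*$ orthogonal to the segment. Let $\eta_1,\dots,\eta_d$ be the vertices of a regular simplex centered at the origin of the direction space of $\Pi$. Introduce the types $x_j=x+\epsilon\eta_j$ for small $\epsilon>0$. Uniformly on $Q$,

$$G_j(p):=\big(c(x,\cdot)-c(x_j,\cdot)\big)\circ q_x^{-1}(p)=\epsilon\,\eta_j\cdot p+O(\epsilon^2).$$

Put

$$m=\max\Big\{g-\ell,\ \max_j\big[G_j-\epsilon(\eta_j\cdot p_*+s)\big]\Big\}.$$

Here $s>0$ is chosen so small that $g>\ell$ at the points of $\Pi\cap Q$ where $\max_j\eta_j\cdot(p-p_*)\le2s$. Then, for small $\epsilon$, we have $m>0$ on $\Pi\cap Q$, while $m(p_0)<0$ and $m(p_1)<0$.

Take $0<\kappa<-m(p_1)$. Define $h=\max(m,0)$ on the side of $\Pi$ that contains $p_0$, and $h=\max(m,-\kappa)$ on the other side. The two definitions agree near $\Pi$, so $u=h\circ q_x-c(x,\cdot)$ is Lipschitz. Assign to each $y$ a type whose term attains the maximum defining $h$, the constant terms corresponding to the type $x$. Relabel the $d+2$ types by an index $i$.

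If $y$ is assigned a type $i$ other than $x$, it minimizes $u+c_i$ over $Y$, because $h\ge m$. If it is assigned the type $x$, it minimizes $u+c(x,\cdot)$ on its own side of $\Pi$, and $q_x(y)$ stays a fixed distance away from $\Pi\cap Q$. In both cases

$$(u+c_i)(y')\ge(u+c_i)(y)-C|y'-y|^2\qquad\text{for all }y'\in Y .$$

By Schauder's theorem there is a probability density $\rho^0$ proportional to $\exp(u-U[\rho^0])$. Split it according to the assignment and discard the types of mass zero. This defines a population and a strategy $\gamma^0$. By convexity of the entropy,

$$\mathcal C(\gamma,\gamma^0)-\mathcal C(\gamma^0,\gamma^0)\ge\sum_i\int(u+c_i)\,d(\rho_i-\rho_i^0)\ge-C\,\mathbf d(\gamma,\gamma^0)^2 .$$

So $\gamma^0$ is the unique minimizer in (1) for $\tau<1/(2C)$. Yet positive masses of agents of type $x$ sit near $q_x^{-1}(p_0)$ and near $q_x^{-1}(p_1)$, and their costs differ by $\kappa$. Hence (3) fails. ■

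## 3 Applications

### 3.1 Quadratic costs with potential and interaction terms

We return to the game of [27, Section 3.2], with finitely many types and an arbitrarily weak logarithmic congestion term.

**Corollary 1** *Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct and let $\vartheta>0$. Let $V_0$ be any $C^2$ function, $\phi_0$ any symmetric monotone $C^2$ kernel and $\phi_1$ any $C^2$ kernel. Consider the game with costs*

$$\frac{|x_i-y|^2}2+V_0(y)+\vartheta\log\rho(y)+\int_Y(\phi_0+\epsilon\phi_1)(y,z)\,\rho(dz).$$

*If $|\epsilon|$ is small enough, depending on these data and on the masses, the game has a unique equilibrium. The relaxed best reply scheme converges to it exponentially fast in $L^1$, uniformly over initial strategies and small time steps.*

**Proof** Divide the costs by $\vartheta$ and rescale $\tau$. The differences $c_i-c_j$, $i\ne j$, are affine and non-constant. So $(\mathbf A_1)$ and $(\mathbf A_2)$ hold with $q_i=\mathrm{id}$. ■

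The potential $V_0$ may have many wells, and $\phi_0$ may be a repulsive Gaussian kernel of any strength and range. Without congestion, a type that starts at a strict local minimum of its cost can stay there forever.

### 3.2 Games on a segment

Let $Y$ be an interval, as in the beach game of [27, Section 3.2.1]. Then $(\mathbf A_1)$ is the single crossing condition $c_i'\ne c_j'$. It makes each $c_i-c_j$ monotone, so $(\mathbf A_2)$ is automatic. Theorems 1 and 2 therefore apply to all single crossing $C^2$ costs.

### 3.3 A continuum of types

The finiteness of the set of types cannot be dropped. Take $Y=[-1,1]$, $c(x,y)=|x-y|^2/2$, $\phi=0$ and $\rho$ proportional to $e^{-y^2}$. Give the agent at $y$ the type $x=-y$. Up to a constant, this agent's cost at $y'$ is $-|y'-y|^2/2$.

The convexity argument in the proof of Theorem 3 shows that this strategy is a rest point of the scheme of [27, Section 3.2] for every $\tau<1$, although each agent occupies its worst location. With finitely many types, a segregated state that is wrongly ordered must contain a concave kink, and (9) prevents such a kink from persisting.

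## A Notations and standard tools

For measures of equal mass, $\mathbb W_2^2$ is the minimum of $\int|y-z|^2d\pi$ over their couplings. A function is *quasi-convex* if its sublevel sets are convex. It is *semiconvex* if it becomes convex after adding a multiple of $|y|^2$.

**Maximal functions** [13]. The maximal operator is the supremum of the averages over balls centered at the point. On a doubling metric measure space it is of weak type $(1,1)$ and bounded on $L^p$ for $p>1$. The constants depend only on $p$ and the doubling constant, so those of $\mathbf M$ do not depend on $\tau$. For a continuous Sobolev function on $\mathbb R^d$,

$$|\zeta(y)-\zeta(z)|\le C|y-z|\big(\mathsf M|\nabla\zeta|(y)+\mathsf M|\nabla\zeta|(z)\big). \tag{24}$$

The same holds on the convex body $Y$, with the gradient extended by zero.

**Second derivatives** [2]. The Hessian of a semiconvex function is a measure with nonnegative singular part. Its absolutely continuous part is the approximate differential of the gradient, and we denote its trace by $\Delta_{ac}$. Two maps that agree on a measurable set have the same approximate differential almost everywhere on it, wherever both exist.

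A finite sum $f$ of $C^1$ vector fields times indicators of sets of locally finite perimeter belongs to $BV_{loc}$. The singular part of its derivative is $(f^+-f^-)\otimes\mathbf n\,\mathcal H^{d-1}$, restricted to the jump set.

**Jacobian equation** [19, Theorem 4.4]. If the gradient of a convex function $\Psi$ pushes a density $\alpha$ to a density $\beta$, then $\alpha=\beta(\nabla\Psi)\det D^2_{ac}\Psi$ holds $\alpha$-a.e.

**Nash's inequality.** On $Y$, $\|\psi\|_2^{2+4/d}\le C\|\psi\|_{H^1}^2\|\psi\|_1^{4/d}$.

**Projection onto gradients.** The operator $\mathbb Q=\nabla\Delta^{-1}\nabla\cdot$ is bounded on $L^p(\mathbb R^d)$ for $1<p<\infty$.
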